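# A short proof that regular accumulation points of the sequential parametric convex approximation method are KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential parametric convex approximation method starts from a feasible point of a smooth problem and repeatedly replaces the nonconvex constraint functions by upper estimates, which are tangent at the current iterate and depend continuously on it. A theorem of Beck, Ben-Tal and Tetruashvili states that an accumulation point with linearly independent active gradients is a KKT point, provided that the objective is strictly convex or the iterates converge. We give a short proof that needs neither proviso and makes no use of convexity. The multipliers are defined by one orthogonal projection, and one inequality yields both stationarity and their signs. No multiplier rule, separation theorem or theorem of the alternative is invoked.

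**Keywords** Nonconvex optimization · Inner approximations · KKT points · Feasible directions · Truss topology design

## 1 Introduction

This note concerns the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

in which $f,g_1,\dots,g_m$ are differentiable. Its feasible set is denoted by $X$. For $x^*\in X$, let $I=\{i: g_i(x^*)=0\}$. The point $x^*$ is *regular* if the vectors $\nabla g_i(x^*)$, $i\in I$, are linearly independent. It is a *KKT point* if

$$\nabla f(x^*)+\sum_{i\in I}\mu_i\nabla g_i(x^*)=0\quad\text{for some }\mu_i\ge 0\ (i\in I).$$

Each of the first $p$ constraints comes with a family of upper estimates, indexed by a subset $Y$ of a Euclidean space. That is, we are given continuous functions $G_i:\mathbb R^n\times Y\to\mathbb R$, differentiable in the first argument, with

$$g_i(x)\le G_i(x,y)\qquad (x\in\mathbb R^n,\ y\in Y,\ i=1,\dots,p).$$

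An iteration of the *sequential parametric convex approximation (SPCA)* method minimizes $f$ after replacing $g_1,\dots,g_p$ by estimates that are tangent to them at the current point.

Beck, Ben-Tal and Tetruashvili [1] study the method when $X$ is compact, the data are continuously differentiable in $x$, and the functions $f$, $G_i(\cdot,y)$ and $g_{p+1},\dots,g_m$ are convex. Their main theorem [1, Proposition 3.2] has two parts:

i. When $f$ is strictly convex on the convex hull of $X$, every regular accumulation point of the iterates is a KKT point.

ii. When the iterates converge and their limit is regular, the limit is a KKT point.

Their argument shows that the steps tend to zero, transfers regularity to the subproblems, applies the KKT theorem to these, and proves that the resulting multipliers converge.

Inner approximation schemes go back at least to Marks and Wright [7], and have been analyzed in several other settings, for example in [4,11]. The works closest to ours are those of Lu [5, Theorem 3.4], for estimates of a particular form, and of Razaviyayn, Tseng and Luo [9, Appendix, Part II], for general convex estimates (see also [8]). Both allow nonsmooth convex terms, and neither needs strict convexity. Under Slater's condition, they show that an accumulation point $x^*$ solves the convex subproblem built at $x^*$, and then apply the KKT theorem of convex programming. The argument of [8,9] is the simplest earlier one known to us. We borrow its observation that a strictly feasible point of the subproblem at $x^*$ remains feasible for the subproblems at nearby iterates.

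To deduce the theorem of [1] along that route, one must first verify Slater's condition, by moving from $x^*$ in a direction that decreases all the active constraints. Our point is that this preliminary step, carried out with a suitable family of directions, already produces the multipliers. It is then unnecessary to prove that $x^*$ solves any subproblem, or to call on a KKT theorem. The directions themselves are of a classical kind: Rosen's projected gradient [10], deflected into the interior as in the method of Herskovits [3]. That linear algebra suffices for the KKT conditions at a regular *local minimizer* is also known; see Brezhneva, Tret'yakov and Wright [2].

Section 2 states the method and proves its descent property, and Sect. 3 completes the proof. Section 4 records a consequence for the truss design problems of [1].

## 2 The SPCA method

As in [1], tangency is expressed by the following standing assumption.

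**Property A** *There are continuous maps $\psi_1,\dots,\psi_p:\mathbb R^n\to Y$ such that, for all $w\in\mathbb R^n$ and $i\le p$,*

$$G_i(w,\psi_i(w))=g_i(w),\qquad \nabla_xG_i(w,\psi_i(w))=\nabla g_i(w).$$

To treat all constraints alike, put $U_i(x,w)=G_i(x,\psi_i(w))$ for $i\le p$, and $U_i(x,w)=g_i(x)$ for $i>p$. Then, for every $i$, $x$ and $w$,

$$g_i(x)\le U_i(x,w),\tag{2.1}$$

$$U_i(w,w)=g_i(w),\qquad \nabla_xU_i(w,w)=\nabla g_i(w),\tag{2.2}$$

$$U_i(x,\cdot)\ \text{is continuous}.\tag{2.3}$$

**SPCA method**

**Step 0.** Take any $x_0\in X$.

**Step $k\ge1$.** Let $x_k$ be any optimal solution of

$$(P_k)\qquad \min_x f(x)\quad\text{s.t.}\quad U_i(x,x_{k-1})\le 0,\quad i=1,\dots,m.$$

We consider an infinite sequence $\{x_k\}$ generated in this way. One always exists when $X$ is nonempty and compact, because the feasible set of each $(P_k)$ is then, by induction, a closed subset of $X$ containing $x_{k-1}$. Compactness is not otherwise needed.

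**Lemma 2.1** *If $x^*$ is an accumulation point of $\{x_k\}$, then $x^*\in X$ and $f(x_k)\ge f(x^*)$ for all $k$.*

*Proof* By (2.1), all iterates lie in the closed set $X$, and hence so does $x^*$. By (2.2), $x_k$ is feasible for $(P_{k+1})$, so $f(x_{k+1})\le f(x_k)$. The sequence $\{f(x_k)\}$ is thus nonincreasing, and it has a subsequence tending to $f(x^*)$. □

## 3 Convergence analysis and example

The limit of a convergent sequence is an accumulation point, so the next result contains both parts of [1, Proposition 3.2]. Inequalities between vectors are understood componentwise.

**Proposition 3.1** *Under the standing assumptions, every regular accumulation point $x^*$ of a sequence generated by the SPCA method is a KKT point of $(P)$. No convexity is required.*

*Proof* Let $A$ be the matrix with columns $\nabla g_i(x^*)$, $i\in I$. By regularity, $A^TA$ is invertible. Projecting $\nabla f(x^*)$ orthogonally onto the null space of $A^T$, we obtain vectors $r$ and $\mu$ with

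$$\nabla f(x^*)+A\mu=r,\qquad A^Tr=0.$$

We must show that $r=0$ and $\mu\ge0$. Take any $s\in\mathbb R^I$ with $s>0$, and set $d=-r-A(A^TA)^{-1}s$. (If $I$ is empty, omit all terms involving $A$, $\mu$ or $s$.) Then

$$A^Td=-s,\qquad \nabla f(x^*)^Td=(r-A\mu)^Td=\mu^Ts-\|r\|^2.\tag{3.1}$$

By (2.2), for all sufficiently small $\tau>0$,

$$U_i(x^*+\tau d,x^*)=g_i(x^*)+\tau\nabla g_i(x^*)^Td+o(\tau)<0,\qquad i=1,\dots,m,\tag{3.2}$$

since $g_i(x^*)<0$ for $i\notin I$, and $\nabla g_i(x^*)^Td=-s_i<0$ for $i\in I$.

Fix such a $\tau$. By (2.3), the strict inequalities (3.2) persist when the second argument of $U_i$ is replaced by an iterate $x_k$ close enough to $x^*$. The point $x^*+\tau d$ is then feasible for $(P_{k+1})$, and Lemma 2.1 gives

$$f(x^*+\tau d)\ge f(x_{k+1})\ge f(x^*).\tag{3.3}$$

Thus $f(x^*+\tau d)\ge f(x^*)$ for all small $\tau>0$, and so $\nabla f(x^*)^Td\ge0$. By (3.1), this says that

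$$\mu^Ts\ge\|r\|^2.\tag{3.4}$$

Inequality (3.4) holds for every $s>0$, and by continuity for every $s\ge0$. Taking $s=0$ gives $r=0$. Taking for $s$ the $i$-th unit vector gives $\mu_i\ge0$. □

*Remark 3.2* The route through [8,9] needs Lemma 2.1, the expansion (3.2) to obtain a Slater point, and the comparison (3.3). It then uses convexity to pass from strictly feasible points to all feasible points of the limiting subproblem, and finally the KKT theorem for convex programs. The computation (3.1) replaces these last two steps. In particular, the multiplier rule is proved along the way: with $p=0$ and a constant sequence, Proposition 3.1 says that a regular minimizer of $(P)$ is a KKT point.

*Remark 3.3* The proof of part i in [1] relies on [1, Lemma 3.1], which asserts that a smooth strictly convex function is strongly convex on a compact convex set. This fails for $x^4$ on $[-1,1]$. The lemma serves there only to show that $\|x_{k+1}-x_k\|\to0$, which can instead be obtained by a compactness argument. The issue does not arise above, since $x_{k+1}$ enters (3.3) only through its objective value.

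*Remark 3.4* The proof also covers functions defined on an open set $\Omega$ that contains $x^*$, as in [1, Remark 3.3], because $x^*+\tau d\in\Omega$ for small $\tau$. Moreover, the second argument of $U_i$ is always an iterate or $x^*$. It therefore suffices that, for some set $W\subseteq\Omega$ containing these points, $f$ and the $g_i$ are continuous on $\Omega$ and differentiable at the points of $W$, and (2.1)–(2.3) hold on $\Omega\times W$.

*Remark 3.5* Regularity can be weakened at the price of one citation. Gordan's theorem [6, Chap. 2] states that, for any matrix $B$, if $B^Td<0$ has no solution, then $B\lambda=0$ for some nonzero $\lambda\ge0$. At an arbitrary accumulation point, steps (3.2) and (3.3) show that $A^Td<0$ implies $\nabla f(x^*)^Td\ge0$. Hence $\lambda_0\nabla f(x^*)+A\lambda=0$ for some nonzero $(\lambda_0,\lambda)\ge0$. Suppose that the Mangasarian–Fromovitz condition holds, that is, $A\lambda=0$ and $\lambda\ge0$ force $\lambda=0$. Then $\lambda_0>0$, and $x^*$ is a KKT point.

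*Example 3.6* Regularity cannot simply be omitted, even when the active constraints are linear. For $x=(\xi,\eta)\in\mathbb R^2$, consider

$$\min\ (\xi-1)^2+\eta^2\quad\text{s.t.}\quad \eta\le0,\quad -\eta\le0,\quad \|x\|^2-4\le0.$$

Take $p=1$, $G_1(x,y)=\eta+\|x-y\|^2$, $\psi_1(w)=w$ and $x_0=0$. The subproblem at the origin requires $\eta\ge0$ and $\eta+\|x\|^2\le0$, so $x_k=0$ for all $k$. The origin is not a KKT point, since $\nabla f(0)=(-2,0)$ while the active gradients are $(0,\pm1)$.

## 4 Nonconvex truss topology design problems

The design problems in [1, Sect. 4] have a linear objective, so part i of the theorem of [1] does not apply to them. We check that Proposition 3.1 does, away from the zeros of the constrained displacements and stresses.

The variables are the bar volumes $t$ and an auxiliary vector $v$, and the objective is $\sum_i t_i$. The nonconvex constraints are

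$$|c_j(t)|\le\alpha_jv_j+\beta_j,\qquad c_j(t)=q_j^TK(t)^{-1}b_j,\qquad j=1,\dots,p.$$

Here $q_j,b_j,\alpha_j,\beta_j$ are given, and the stiffness matrix $K(t)$ is symmetric, linear in $t$, and positive definite for $t>0$. The other constraints are smooth and convex for $t>0$, and include the bounds $t_i\ge\epsilon>0$.

Drop the index $j$. At a point $\bar t>0$ with $c(\bar t)\ne0$, the estimate of $|c|$ introduced in [1] is

$$F(t,\bar t)=\frac{|\theta|}{2}\,q^TK(t)^{-1}q+\frac1{2|\theta|}\,u(t)^TK(t)^{-1}u(t),\tag{4.1}$$

where

$$\theta=\frac{c(\bar t)}{q^TK(\bar t)^{-1}q},\qquad h=K(\bar t)^{-1}(\theta q-b),\qquad u(t)=b+K(t)h.$$

**Corollary 4.1** *Let $x^*$ be an accumulation point of a sequence generated by the SPCA method with the estimates (4.1). Suppose that no $c_j$ vanishes at an iterate or at $x^*$. If $x^*$ is regular, then it is a KKT point of the design problem.*

*Proof* We apply Remark 3.4 with $\Omega=\{(t,v):t>0\}$, taking for $W$ the subset on which no $c_j$ vanishes. The bounds $t_i\ge\epsilon$ ensure that $x^*\in\Omega$.

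Since $q^Th=0$, we have $c(t)=q^TK(t)^{-1}u(t)$. Hence, for $\sigma=\pm1$,

$$F(t,\bar t)-\sigma c(t)=\frac1{2|\theta|}\big\|K(t)^{-1/2}\big(u(t)-\sigma|\theta|q\big)\big\|^2\ge0,$$

which gives (2.1). Since $u(\bar t)=\theta q$, the nonnegative function $F(\cdot,\bar t)-|c|$ vanishes at $\bar t$. It is differentiable there, so its gradient vanishes too, which gives (2.2). Finally, $\theta$ and $h$ depend continuously on $\bar t$, and $\theta\ne0$ on $W$, which gives (2.3). □
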